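\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wt}{\operatorname{wt}}
\allowdisplaybreaks

\begin{document}
\title{Two Relays per User Suffice: Constant Link Loads with Arbitrarily Small Cache Fractions in Lifted Combination Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-hop caching network, a server feeds a layer of relays, each end user is attached to $r$ relays, and each relay serves $\hat K$ users. With known schemes, the load on a server-relay link grows without bound as $\hat K$ increases and the caches shrink. This paper shows that the growth disappears when $r\ge2$ and the topology can be designed. Given any such network, for instance a combination network, and any $\delta>0$, we take many copies of it and permute corresponding links among the copies. This changes the degree of no relay or user. In the resulting \emph{lifted} network, caching a fraction $\delta$ of the library, at the relays only or at the users only, achieves first- and second-hop rates arbitrarily close to $2/(r-1)$ and $2/r$ files, for every library size and all demands. These rates are twice the lower bounds that hold on every topology with $\hat K\ge2$ in the limit of large libraries and vanishing cache fractions. In that limit, $1/(r-1)$ is the smallest second-hop rate at which the first-hop rate can be bounded independently of $\hat K$. The number of copies is polynomial in $1/\delta$, but its exponent grows rapidly with $\hat K$, so the networks are very large. With user caches and one additional file of memory, the same rates are approached under secure delivery and secure caching, with untrusted relays and any fixed number of colluding users. Finally, when the second hop is a Gaussian interference channel with known nonzero gains, user caches of fraction $\delta$ give every user of the lifted network nearly $(r-1)/r$ degrees of freedom, whatever the value of $\hat K$.
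\end{abstract}

\begin{IEEEkeywords}
Coded caching, combination networks, caching relays, graph lifts, interference neutralization, secure delivery, secure caching.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Coded caching lets one transmission serve many users who want different files \cite{man}. If each user of a shared link stores a fraction $\mu$ of the library, a load of about $1/\mu$ files suffices for any number of users. For many users and a large library, this order is also necessary. Since caches are usually much smaller than libraries, $1/\mu$ is large. It is natural to ask whether a network with more structure than a shared link can avoid this cost.

The standard model of such structure is the \emph{combination network}. A server is connected to $h$ relays, and there is one user for each set of $r$ relays, so that a relay serves $\hat K=\binom{h-1}{r-1}$ users. References \cite{ji1,ji2,tang} have studied this network with caches at the users. Zewail and Yener \cite{zy} have added caches at the relays and secrecy constraints, and have decomposed the network into $h$ shared-link problems by a maximum distance separable (MDS) code. For a library of $D$ files, their load on each server-relay link is
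\begin{equation}\label{eq:zy}
\frac{\hat K}{r}\cdot\frac{1-M/D}{1+\hat KM/D}\qquad\text{or}\qquad\frac{\hat K}{r}\Big(1-\frac{rN}{D}\Big),
\end{equation}
when only the users cache $M$ files, with $\hat KM/D$ an integer, or only the relays cache $N$ files, respectively. Their work draws attention to the effect of the topology on what caches can do. It lists untrusted relays and physical layer impairments as future directions.

Later works have lowered the load through interference elimination \cite{wan1}, topology-aware multicasting \cite{wan2}, asymmetric coded placement \cite{wan3}, and the use of relay caches as side information \cite{wan4}. General relay topologies have been considered in \cite{wan2,bayat,sep}, and partially connected wireless networks in \cite{roushdy,xu}. To our knowledge, no known scheme with fixed $r$, on any topology, keeps the first-hop load bounded for large libraries when $\hat K$ grows and the cache fractions tend to zero. On the combination network itself, the cut-set bound rules this out.

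In this paper, we show that the obstacle lies in how the links are arranged, and not in the number of users per relay or the size of an individual cache. We take many copies of a given network and permute corresponding links among the copies. Every user still has $r$ relays and every relay still has $\hat K$ users. For every $r\ge2$ and every positive cache fraction, we construct such a \emph{lift} on which the rates of the two hops are arbitrarily close to
\begin{equation}\label{eq:headline}
R_1=\frac{2}{r-1},\qquad R_2=\frac2r .
\end{equation}
The caches may be at the relays only or at the users only. The same lift works for every library size, including libraries so large that all users request different files. Thus, with two relays per user, a relay that receives little more than two files' worth of data can serve any prescribed number of users. If the lift is allowed to depend on the library size, no caches are needed at all.

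For $\hat K\ge2$, large libraries and vanishing cache fractions, every topology requires $R_1\ge1/(r-1)$ and $R_2\ge1/r$ in the limit. Hence \eqref{eq:headline} is within a factor of two of the best possible on both hops at once. In the same limit, we find the exact second-hop rate below which $R_1$ must grow with $\hat K$. We then show that, on lifted networks and with some memory for keys, the rates in \eqref{eq:headline} survive the secrecy requirements of \cite{zy}. With user caches, they also survive untrusted relays and a fixed number of colluding users. Last, for a wireless second hop with known gains and user caches, we obtain a high-SNR delivery time close to $r/(r-1)$ times that of a single user without interference. The price throughout is size: our lifts are far too large to be built, and the results are statements about fundamental limits.

Several ingredients come from earlier work. Nulling a symbol at some users and letting other users remove it with their caches is the principle of \cite{multi,nma}. Cancellation across relays appears in \cite{wan1}. MDS precoding that lets a user collect only convenient symbols appears in \cite{zy,wan3}. Caches outside a user supply its side information in \cite{wan4,mkr}. Our first lift is the large-girth construction of Margulis \cite{margulis}. Our second is a colored, $r$-ary relative of the $\Z_2$-homology cover, whose Hamming geometry was used for a different purpose in \cite{ags}. The new step is to continue the cancellation over many links, and to steer all of its branches into a set of relays that is rare enough to cache the symbol.

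Section \ref{sec:model} gives the model. Section \ref{sec:scheme} presents the construction, the scheme and the lower bounds. Sections \ref{sec:secure} and \ref{sec:wireless} treat secrecy and the wireless second hop. Section \ref{sec:discuss} discusses the results and their limitations, and Section \ref{sec:con} concludes.

\section{System Model}\label{sec:model}
\subsection{Network Model}
A \emph{network} $\mc G$ is a finite simple bipartite graph between $h$ relays and $K$ users, in which every user is linked to exactly $r\ge2$ relays. The set of relays of user $U$ is $\mc N(U)$. The largest number of users of a relay is $\hat K$. The server has a separate connection to each relay, and the word \emph{link} below refers to an edge of $\mc G$. Except in Section \ref{sec:wireless}, all transmissions are noiseless and unicast. We write $[n]=\{1,\dots,n\}$ and $\Z_r=\{0,\dots,r-1\}$, with addition modulo $r$.

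\begin{definition}
A \emph{lift of order $\lambda$} of $\mc G$ is obtained by replacing every relay and every user by $\lambda$ copies, and every link by a perfect matching between the copies of its two ends.
\end{definition}

A lift preserves all degrees, and a lift of a lift is a lift. Identity matchings give $\lambda$ disjoint copies of $\mc G$. A walk is \emph{non-backtracking} if it never uses the same link twice in succession. Such a walk in a lift projects to a non-backtracking walk in $\mc G$. A non-backtracking walk that repeats a node contains a cycle, so lifting never decreases the length of a shortest cycle.

\subsection{Caching Model}
We use the model of \cite{zy}. The server has $D$ independent uniform files $W_1,\dots,W_D$ of $F$ bits each, and may use private randomness. We assume no relation between $D$ and $K$.

\subsubsection{Cache Placement Phase}
Before the requests are known, the server stores $V_\Gamma$, of at most $NF$ bits, at each relay $\Gamma$. It stores $Z_U$, of at most $MF$ bits, at each user $U$.

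\subsubsection{Delivery Phase}
User $U$ requests file $d_U\in[D]$, and the demand vector $\bm d$ is announced to all nodes. The server sends a signal $X_\Gamma$ of at most $R_1F$ bits to relay $\Gamma$. The relay sends to each of its users $U$ a signal $Y_{\Gamma,U}$ of at most $R_2F$ bits, which is a function of $(X_\Gamma,V_\Gamma,\bm d)$. The user decodes $W_{d_U}$ from its $r$ received signals, $Z_U$ and $\bm d$.

A tuple $(M,N,R_1,R_2)$ is \emph{achievable} if, along a sequence $F\to\infty$, there are schemes that meet these sizes up to $o(F)$ bits and whose error probability tends to zero for every $\bm d$. Our schemes for noiseless links have zero error.

\section{A Coded Caching Scheme for Lifted Networks}\label{sec:scheme}
A symbol that is sent through a relay disturbs the other users of that relay. Each of them has another relay, through which the server can cancel the disturbance. Doing so disturbs further users, and the process repeats. It can stop at a relay that has cached the symbol, because this relay can remove the symbol from what it sends to its remaining users.

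The difficulty is that the process branches at every step, whereas the relays that cache a given symbol must be rare. We resolve it by labeling the relays with vectors. A weight computed from these labels falls along every branch, and labels of low weight are rare.

\subsection{Network Construction}
Fix a network $\mc G$, $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$. Let $\eta=\epsilon/4$, and let $m$ be the least positive integer with
\begin{equation}\label{eq:gamma}
\gamma\triangleq\exp\Big(-\frac{2\eta^2m}{r^5}\Big)\le\frac{\min(\delta,\epsilon)}{2r^3}.
\end{equation}
Set
\begin{equation}\label{eq:Ln}
L=(r+1)m,\qquad n=3(r+1)^3(2r\hat K)^{r+1}m.
\end{equation}
For fixed $\mc G$ and $\epsilon$, each of $m$, $L$ and $n$ is $O(\log(1/\delta))$.

We first remove the short cycles, by the method of \cite{margulis}.

\begin{lemma}\label{lem:girth}
There is a constant $b$, depending only on $\mc G$, such that for every integer $g\ge1$, $\mc G$ has a lift of order at most $(4b^g)^3$ with no cycle of length at most $g$.
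\end{lemma}
\begin{proof}
We use the classical fact that $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group. The conjugates $T_i=A^iBA^{-i}$, $i\in[rK]$, then also freely generate a free group. Let $b\ge2$ bound the absolute row sums of all the $T_i^{\pm1}$, and choose a prime $p$ with $b^g+1<p\le4b^g$. A nonempty reduced word of length at most $g$ in the $T_i^{\pm1}$ is an integer matrix other than the identity, with entries of magnitude at most $b^g$. It is therefore not the identity modulo $p$.

Number the links of $\mc G$ by $[rK]$, and index the copies of each node by $SL_2(\F_p)$, which has fewer than $p^3$ elements. If link $i$ joins user $u$ to relay $v$, join $(u,S)$ to $(v,ST_i)$ for every $S$. A cycle in this lift projects to a closed non-backtracking walk. This walk spells a nonempty reduced word of the same length that equals the identity modulo $p$. Hence the length exceeds $g$.
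\end{proof}

Let $\mc G_1$ be such a lift with $g=4L$. A \emph{chain} is a sequence of $L$ distinct users of $\mc G_1$ in which consecutive users share a relay. Given a coloring of the users, a position in a chain is a \emph{repeat} if its color occurs earlier in the chain.

\begin{lemma}\label{lem:color}
There is a coloring $c$ of the users of $\mc G_1$ with colors in $[n]$ such that every chain has fewer than $m$ repeats.
\end{lemma}
\begin{proof}
We apply the Lov\'asz local lemma \cite{as} in the following form. Suppose that each of finitely many events has probability at most $p$ and is determined by a subset of some independent random variables. Suppose that each event shares variables with at most $\Lambda$ events, itself included. If $ep\Lambda\le1$, then with positive probability none of the events occurs.

Color the users independently and uniformly. Given the earlier colors in a chain, a position is a repeat with probability at most $L/n$. Thus a chain has at least $m$ repeats with probability at most $p=2^L(L/n)^m$. A user shares a relay with at most $r\hat K$ users, so it lies in at most $L(r\hat K)^L$ chains. We may therefore take $\Lambda=L^2(r\hat K)^L$. By \eqref{eq:Ln},
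\begin{equation*}
ep\Lambda=eL^2\Big(\frac{(2r\hat K)^{r+1}L}{n}\Big)^m=\frac{e(r+1)^2m^2}{\big(3(r+1)^2\big)^m}\le1,
\end{equation*}
where we used $e<3$ and $m^2\le4^{m-1}$.
\end{proof}

Next, number the relays of each user $u$ of $\mc G_1$ as $v(u,i)$, $i\in\Z_r$. The final network $\mc G_2$ has users $(u,x)$ and relays $(v,x)$, where $x\in\Z_r^n$. User $(u,x)$ is linked to the relays
\begin{equation}\label{eq:lift}
\big(v(u,i),\ x+i\,\bm e_{c(u)}\big),\qquad i\in\Z_r,
\end{equation}
where $\bm e_1,\dots,\bm e_n$ are the unit vectors. This is a lift of $\mc G$ of order at most $(4b^{4L})^3r^n$, and it has no cycle of length at most $4L$.

From now on, $U$ and $\Gamma$ denote users and relays of $\mc G_2$. We call their second components $x(U)$ and $x(\Gamma)$ their \emph{labels}, and write $c(U)=c(u)$ for $U=(u,x)$. By \eqref{eq:lift}, the labels of the relays of $U$ agree with $x(U)$ outside coordinate $c(U)$, and they take all $r$ values in that coordinate.

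\subsection{Cache Placement Phase}
Delivery will take place in slots. The following function specifies how many symbols a user decodes in a slot.

\begin{definition}
A \emph{profile} is a function $\sigma:\Z_r\to\{0,\dots,r-1\}$, not identically zero, such that for every $z$ there are at least $\sigma(z)$ elements $z'$ with $\sigma(z')<\sigma(z)$.
\end{definition}

The main example is $\sigma(z)=z$. Every profile takes the value zero. Fix a profile, let $\bar\sigma=\frac1r\sum_z\sigma(z)\ge\frac1r$, and let $\pi$ be the fraction of $z\in\Z_r$ with $\sigma(z)>0$. The \emph{weight} of $y\in\Z_r^n$ is the integer $\wt(y)=\sum_{i=1}^n\sigma(y_i)$.

\begin{lemma}\label{lem:volume}
There is a real number $s$ with $s-m\ge(1-\eta)n\bar\sigma$ such that the sets
\begin{equation*}
\mc Y=\{y:\wt(y)\le s\},\qquad\mc Y_0=\{y:\wt(y)\le s-m\}
\end{equation*}
satisfy $|\mc Y_0|\le\gamma|\mc Y|$.
\end{lemma}
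\begin{proof}
Let $s_i=(1-\eta)n\bar\sigma+im$, and let $p_i>0$ be the probability that a uniform $y$ has weight at most $s_i$. The weight is a sum of $n$ independent variables in $[0,r]$ with mean $\bar\sigma$. Hoeffding's inequality \cite{hoeffding} gives
\begin{equation*}
p_0\le\exp(-2\eta^2\bar\sigma^2n/r^2)\le\exp(-2\eta^2n/r^4).
\end{equation*}
For the integer $i^*=nr/m$ we have $p_{i^*}=1$, so $\prod_{i=1}^{i^*}(p_{i-1}/p_i)=p_0$. Some factor is at most $p_0^{1/i^*}\le\gamma$. Take $s=s_i$ for that factor.
\end{proof}

The set $\mc Y$ is invariant under permutations of the coordinates. Hence
\begin{equation}\label{eq:Qdef}
Q\triangleq\sum_{y\in\mc Y}\sigma(y_i)=\frac1n\sum_{y\in\mc Y}\wt(y)
\end{equation}
does not depend on $i$. Keeping only the terms outside $\mc Y_0$, and using $\gamma,\eta\le\epsilon/4$, we get
\begin{equation}\label{eq:Q}
Q\ge(1-\gamma)(1-\eta)\bar\sigma|\mc Y|\ge\frac{\bar\sigma}{1+\epsilon}|\mc Y|\ge\frac{|\mc Y|}{2r}.
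\end{equation}

Let $F$ be a multiple of $Q$, large enough that the field $\F$ with $2^{F/Q}$ elements has at least $r^{n+1}$ elements. The server splits $W_j$ into $Q$ elements of $\F$ and takes them as the coefficients of a polynomial $\phi_j$ of degree less than $Q$. It evaluates $\phi_j$ at $(r-1)r^n$ distinct points. We denote the resulting \emph{encoded symbols} by
\begin{equation*}
f_{j,\alpha,i},\qquad\alpha\in\Z_r^n,\ i\in[r-1].
\end{equation*}
This is an MDS code: any $Q$ of these symbols determine $W_j$. With relay $\Gamma$ we associate
\begin{equation}\label{eq:S}
\mc S_\Gamma=\{f_{j,\alpha,i}:\ x(\Gamma)-\alpha\in\mc Y_0,\ j\in[D],\ i\in[r-1]\}.
\end{equation}
There are three ways to use these sets.
\begin{itemize}
\item[(a)] \emph{Relay caches.} Relay $\Gamma$ stores $\mc S_\Gamma$, and the users store nothing.
\item[(b)] \emph{User caches.} User $U$ stores $\mc S_\Gamma$ for all $\Gamma\in\mc N(U)$, and the relays store nothing.
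\item[(c)] \emph{No caches.} The server sends $\mc S_\Gamma$ to $\Gamma$ at the start of the delivery phase.
\end{itemize}
In each case, the number of encoded symbols of any one file that a node holds is at most
\begin{equation}\label{eq:Q0}
Q_0\triangleq r(r-1)|\mc Y_0|\le2r^3\gamma Q\le\delta Q,
\end{equation}
by Lemma \ref{lem:volume}, \eqref{eq:Q} and \eqref{eq:gamma}. The node thus holds at most $\delta DF$ bits.

\subsection{Coded Delivery Phase}
There is one \emph{slot} for each $y\in\mc Y$, in which the server sends one element of $\F$ to every relay. We describe a fixed slot $y$ and omit it from the notation.

Let $\sigma_U=\sigma(y_{c(U)})$, and call $U$ \emph{active} if $\sigma_U>0$. An active user is to decode the column vector
\begin{equation}\label{eq:want}
\bm f_U=\big(f_{d_U,\,x(U)-y,\,i}\big)_{i\in[\sigma_U]}.
\end{equation}
It will combine its $r$ received symbols using column vectors $\bm g_{U,\Gamma}\in\F^{\sigma_U}$, $\Gamma\in\mc N(U)$. We need only that any $\sigma_U$ of these vectors be linearly independent, so the columns of a $\sigma_U\times r$ Vandermonde matrix will do. The next lemma is the core of the scheme. It holds over any field and for any vectors with this property.

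\begin{lemma}\label{lem:tree}
For every active user $U$, there are row vectors $\bm a_U(\Gamma)$ of length $\sigma_U$, one for each relay, and a set $\mc C_U$ of links, with the following properties.
\begin{enumerate}
\item If $(\Gamma,U')\in\mc C_U$, then all entries of $\bm f_U$ belong to $\mc S_\Gamma$.
\item For every active user $U'$,
\begin{equation}\label{eq:null}
\sum_{\Gamma\in\mc N(U'):\ (\Gamma,U')\notin\mc C_U}\bm g_{U',\Gamma}\,\bm a_U(\Gamma)=\begin{cases}I_{\sigma_U},&U'=U,\\0,&U'\ne U.\end{cases}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha=x(U)-y$, and define the \emph{offset} of a relay as $o(\Gamma)=x(\Gamma)-\alpha$. Call $\Gamma$ \emph{terminal} if $o(\Gamma)\in\mc Y_0$. By \eqref{eq:S}, the entries of $\bm f_U$ belong to $\mc S_\Gamma$ for every terminal $\Gamma$.

Call a relay $\Gamma$ of an active user $U'$ \emph{low for $U'$} if $\sigma(o(\Gamma)_{c(U')})<\sigma_{U'}$. The offsets of the relays of $U'$ take all $r$ values in coordinate $c(U')$. By the definition of a profile, at least $\sigma_{U'}$ of these relays are low for $U'$.

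\emph{Step 1: A tree.} We grow a tree of non-backtracking walks from the root $U$.
\begin{itemize}
\item The children of $U$ are $\sigma_U$ relays that are low for $U$.
\item A terminal relay has no children. The children of any other relay are all its active users except its parent.
\item A user $U'$ with parent $\Gamma$ has as children $\sigma_{U'}$ of its relays other than $\Gamma$. If $o(\Gamma)_{c(U')}=y_{c(U')}$, then $\Gamma$ is not low for $U'$, and we choose the children among the low relays. Otherwise we choose them arbitrarily, which is possible since $\sigma_{U'}\le r-1$.
\end{itemize}

\emph{Step 2: No branch contains more than $L$ users.} Consider a branch that begins $U_1,\Gamma_1,\dots,U_L,\Gamma_L$, where $U_1=U$. Put $o_0=y$ and $o_t=o(\Gamma_t)$. By \eqref{eq:lift}, $o_t$ and $o_{t-1}$ agree outside coordinate $c(U_t)$. Hence we always have
\begin{equation*}
\wt(o_t)\le\wt(o_{t-1})+r-1.
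\end{equation*}
If $c(U_t)$ differs from $c(U_1),\dots,c(U_{t-1})$, then $o_{t-1}$ still agrees with $y$ in that coordinate. In this case $\Gamma_t$ is low for $U_t$, and so
\begin{equation*}
\wt(o_t)\le\wt(o_{t-1})-1.
\end{equation*}
The branch projects to a non-backtracking walk of length $2L-1$ in $\mc G_1$, which cannot repeat a node. The users on that walk form a chain, and by Lemma \ref{lem:color} it has fewer than $m$ repeats. Therefore
\begin{equation*}
\wt(o_L)\le s-(L-m)+(r-1)m=s-m.
\end{equation*}
Thus $\Gamma_L$ is terminal, and the branch ends there.

All branches consequently have length less than $2L$. If two different walks of the tree ended at the same node, their union would contain a cycle of length less than $4L$. Hence the nodes of the tree are distinct nodes of $\mc G_2$.

\emph{Step 3: The coefficients.} Let $\mc C_U$ consist of the links that join a terminal relay of the tree to a user other than its parent. This gives the first property. Put $\bm a_U(\Gamma)=0$ outside the tree. Inside the tree, working outward from the root, define these vectors by
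\begin{align*}
\sum_{\Gamma'\text{ child of }U}\bm g_{U,\Gamma'}\,\bm a_U(\Gamma')&=I_{\sigma_U},\\
\sum_{\Gamma'\text{ child of }U'}\bm g_{U',\Gamma'}\,\bm a_U(\Gamma')&=-\bm g_{U',\Gamma}\,\bm a_U(\Gamma),\qquad\Gamma\text{ the parent of }U'.
\end{align*}
Each system has a unique solution, because the vectors $\bm g$ on its left side form an invertible square matrix.

Every link between a relay of the tree and an active user is either an edge of the tree or a member of $\mc C_U$, and never both. If $U'$ is outside the tree, all terms of \eqref{eq:null} therefore vanish. If $U'$ is in the tree, only its children and its parent, if any, contribute, and \eqref{eq:null} is the defining equation above.
\end{proof}

The server sends to relay $\Gamma$ the single symbol
\begin{equation}\label{eq:X}
X_\Gamma=\sum_{U\text{ active}}\bm a_U(\Gamma)\,\bm f_U.
\end{equation}
For each active user $U'$ of $\Gamma$, define the correction
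\begin{equation}\label{eq:J}
J_{\Gamma,U'}=\sum_{U\text{ active}:\ (\Gamma,U')\in\mc C_U}\bm a_U(\Gamma)\,\bm f_U.
\end{equation}
By the first property in Lemma \ref{lem:tree}, $J_{\Gamma,U'}$ can be computed from $\mc S_\Gamma$ and $\bm d$. Multiplying \eqref{eq:null} by $\bm f_U$ and summing over the active users $U$ gives
\begin{equation}\label{eq:decode}
\sum_{\Gamma\in\mc N(U')}\bm g_{U',\Gamma}\,\big(X_\Gamma-J_{\Gamma,U'}\big)=\bm f_{U'}.
\end{equation}
In cases (a) and (c), relay $\Gamma$ sends $X_\Gamma-J_{\Gamma,U'}$ to each of its active users $U'$. In case (b), it forwards $X_\Gamma$ to them, and each user subtracts the correction itself. In all cases, every active user obtains its vector from \eqref{eq:decode}.

Different slots $y$ give different indices $x(U)-y$ in \eqref{eq:want}. Over all slots, user $U$ thus collects $\sum_{y\in\mc Y}\sigma(y_{c(U)})=Q$ distinct encoded symbols of $W_{d_U}$, and it recovers the file.

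\subsection{Rates}
Apart from $\mc S_\Gamma$ in case (c), each relay receives $|\mc Y|$ symbols of $F/Q$ bits. Each link carries one symbol for every slot in which its user $U$ is active.

To count these slots, group the elements of $\mc Y$ by their coordinates other than $c(U)$. In coordinate $c(U)$, a nonempty group contains all $(1-\pi)r$ values at which $\sigma$ is zero, and at most $\pi r$ other values. Hence $U$ is active in at most $\pi|\mc Y|$ slots. By \eqref{eq:Q},
\begin{equation}\label{eq:general}
R_1=\frac{|\mc Y|}{Q}\le\frac{1+\epsilon}{\bar\sigma},\qquad R_2\le\frac{(1+\epsilon)\pi}{\bar\sigma}.
\end{equation}

For $k\in[r-1]$, take the profile with $\sigma(z)=z$ for $z\ge k$ and $\sigma(z)=0$ for $z<k$. It has
\begin{equation*}
\bar\sigma=\frac{(r-k)(r+k-1)}{2r},\qquad\pi=\frac{r-k}{r}.
\end{equation*}
With this profile, an active user decodes at least $k$ symbols per slot, so also $R_2\le1/k$. The network $\mc G_2$ depends neither on the profile nor on $D$. Its order as a lift and the number $Q\le r^{n+1}$ of subfiles are both $\exp(O(m))$. We have proved the following theorem.

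\begin{theorem}\label{thm:main}
Let $\mc G$ be any network with $r\ge2$ relays per user, and let $\epsilon\in(0,1]$. There is a constant $C=C(\mc G,\epsilon)$ such that, for every $\delta\in(0,\frac12]$, $\mc G$ has a lift of order at most $\delta^{-C}$ with the following property. For every $D$ and every $k\in[r-1]$, the rates
\begin{equation}\label{eq:main}
R_1=\frac{2r(1+\epsilon)}{(r-k)(r+k-1)},\qquad R_2=\min\Big\{\frac{2(1+\epsilon)}{r+k-1},\ \frac1k\Big\}
\end{equation}
are achievable on this lift with $(M,N)=(0,\delta D)$, and also with $(M,N)=(\delta D,0)$. With $M=N=0$, they are achievable after adding $\delta D$ to $R_1$. The schemes are linear, have zero error, and split each file into at most $\delta^{-C}$ subfiles.
\end{theorem}

\begin{remark}
The choice $k=1$ gives \eqref{eq:headline} up to the factor $1+\epsilon$. The choice $k=r-1$ gives $R_2=1/(r-1)$ with $R_1=(1+\epsilon)r/(r-1)$. None of these rates depends on $\hat K$ or $\delta$.
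\end{remark}

\begin{remark}
Taking $\delta=\epsilon/(2D)$ shows that \eqref{eq:headline} can be approached with no caches, on a lift whose order is polynomial in $D$. In this case the lift depends on $D$. With caches of a fixed fraction $\delta$ it does not, so $D$ may exceed the number of users and all requests may be distinct.
\end{remark}

\subsection{An Illustrative Example}
Let $r=2$ and $\sigma(z)=z$. The labels are binary vectors, $\wt$ is the Hamming weight, and the two relays of a user differ in the bit given by its color. The slots form a Hamming ball of radius $s$, where $s$ is close to $n/2$. A user is active when its bit of $y$ equals one, which happens in almost half of the slots. In each such slot it gets one symbol, by taking the XOR of what its two relays send. This is the source of the rate $R_1\approx2$.

The symbol for user $U$ is sent to the relay of $U$ whose offset is $y$ with bit $c(U)$ cleared. For every other active user of that relay, the symbol is also sent to that user's second relay, so that the two copies cancel. If the user's color is new to the branch, this clears one more bit. Within $3m$ steps, every branch ends or reaches the ball of radius $s-m$, where the symbol is cached. Although the tree may have a very large number of leaves, the smaller ball has at most a fraction $\gamma$ of the volume of the larger one. It is this ratio that sets the cache size.

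As a numerical case, take the combination network with $h=101$ and $r=2$, so that $\hat K=100$ and $K=5050$. Let $D\ge K$, $M=0$ and $N=D/1000$. The scheme of \cite{zy} achieves $R_1=49.9$. By Lemma \ref{lem:cut} below, every scheme on this network, or on disjoint copies of it, needs $R_1\ge44.95$. After the links among sufficiently many copies are permuted, the same caches achieve $R_1=2.01$.

\subsection{Lower Bounds}
We use a form of the cut-set argument of \cite{man,zy} in which the cut may also cross second-hop links.

\begin{lemma}\label{lem:cut}
Consider $t\le D$ users and a set of $l\ge0$ relays, such that each of these users has at most $q$ relays outside the set. Every achievable tuple satisfies
\begin{equation}\label{eq:cut}
lR_1\ge t\Big(1-\frac{tM+lN}{D}-qR_2\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $E$ denote the cache contents of these users and relays. Then $H(W_1,\dots,W_D\mid E)\ge(D-tM-lN)F-o(F)$. Han's inequality \cite{ct} states that the average of $H(W_{\mc I}\mid E)/t$, over the sets $\mc I\subseteq[D]$ of size $t$, is at least $H(W_1,\dots,W_D\mid E)/D$. Hence some such $\mc I$ has
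\begin{equation*}
H(W_{\mc I}\mid E)\ge t\Big(1-\frac{tM+lN}{D}\Big)F-o(F).
\end{equation*}
Let the $t$ users request the $t$ files in $\mc I$. Their decisions are determined by $E$, the server's signals to the $l$ relays, and at most $tq$ signals from other relays. Fano's inequality gives $H(W_{\mc I}\mid E)\le(lR_1+tqR_2)F+o(F)$, and \eqref{eq:cut} follows.
\end{proof}

\begin{theorem}\label{thm:lower}
On any network, every achievable tuple satisfies $R_2\ge\frac1r(1-\frac MD)$, as well as the following bounds.
\begin{enumerate}
\item If every relay has at least two users, then for every $t\in[D]$,
\begin{equation}\label{eq:lb1}
R_1\ge\frac{t}{(r-1)t+1}\Big(1-\frac{t(M+rN)}{D}\Big).
\end{equation}
\item If $D\ge\hat K$, then
\begin{equation}\label{eq:lb2}
R_1\ge\hat K\Big(1-(r-1)R_2-\frac{\hat KM+N}{D}\Big).
\end{equation}
\item If $D\ge K$, then
\begin{equation}\label{eq:lb3}
R_1\ge\frac Kh\Big(1-\frac{KM+hN}{D}\Big).
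\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The bound on $R_2$, which appears in \cite{zy}, is \eqref{eq:cut} with $(t,l,q)=(1,0,r)$. For \eqref{eq:lb2}, take one relay with $\hat K$ users, those users, and $q=r-1$. For \eqref{eq:lb3}, take the whole network and $q=0$.

For \eqref{eq:lb1}, we may assume that its right side is positive. Fix a connected component. If it has at least $t$ users, choose $t$ of them in turn so that each one after the first shares a relay with an earlier one. Together they have $l\le(r-1)t+1\le rt$ relays, and \eqref{eq:cut} applies with $q=0$. Otherwise, take all $t'<t$ users and all $l$ relays of the component. Counting links gives $2l\le rt'$, so $t'/l\ge2/r\ge1/(r-1)$, and \eqref{eq:cut} again implies \eqref{eq:lb1}.
\end{proof}

Let $D\to\infty$ and $(M+rN)/D\to0$, and then let $t\to\infty$. Theorem \ref{thm:lower} gives $R_1\ge1/(r-1)$ and $R_2\ge1/r$ in the limit, uniformly over all topologies with at least two users per relay. The rates in \eqref{eq:headline} are exactly twice these bounds. The comparison extends to all memory sizes as follows.

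\begin{corollary}\label{cor:all}
Fix $r\ge2$ and $\hat K\ge2$. Let $R_1^*$ be the infimum of the achievable first-hop rates, with $R_2$ unconstrained, over all networks with $r$ relays per user and exactly $\hat K$ users per relay. For all $D$, $M$ and $N$,
\begin{equation}\label{eq:all}
\frac1r\Big(1-\frac{M+rN}{D}\Big)^+\le R_1^*\le\frac{2}{r-1}\Big(1-\frac{M+rN}{D}\Big)^+.
\end{equation}
If $M/D$ and $N/D$ are fixed and not both zero, the upper bound is approached by networks that do not depend on $D$.
\end{corollary}
\begin{proof}
The lower bound is \eqref{eq:lb1} with $t=1$. For the upper bound, lift the complete bipartite network with $r$ relays and $\hat K$ users. Store a fraction $M/D$ of each file at every user. As in \cite{zy}, encode a further fraction $rN/D$ with an MDS code of dimension $r$, and store one encoded symbol at each relay. If $M+rN\ge D$, these two parts can cover the files, and $R_1=0$. Otherwise, deliver the rest by Theorem \ref{thm:main} with $k=1$ and no caches, and let $\epsilon,\delta\to0$.

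For the last assertion, first set aside $\delta D$ files' worth of a nonzero memory. This enlarges the remaining part of each file by a fraction at most $r\delta$. Deliver that part by Theorem \ref{thm:main} using the memory set aside, and let $\epsilon,\delta\to0$.
\end{proof}

\section{Lifted Networks with Secure Delivery and Secure Caching}\label{sec:secure}
Following \cite{zy}, \emph{secure delivery} means that the transmitted signals, taken together, are independent of the library \cite{sengupta}. \emph{Secure caching} means that the cache and received signals of a user are independent of the files it did not request \cite{ravi}.

We use one condition that contains both and allows collusion, as studied for a shared link in \cite{ma}. Let $\bm X$ and $\bm Y$ denote all signals on the first and second hops. For a set $\mc T$ of users, let $Z_{\mc T}$ denote their caches, and let $W_{-\mc T}$ denote the files that none of them requests. We ask that, for every demand vector,
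\begin{equation}\label{eq:sec}
I(W_{-\mc T};\ \bm X,\bm Y,Z_{\mc T})=0.
\end{equation}
The case $\mc T=\emptyset$ is secure delivery, and the case $|\mc T|=1$ implies secure caching. If $N=0$, then $\bm X$ is everything that the relays know, so \eqref{eq:sec} also covers untrusted relays, even if all of them join the coalition.

The tools below are one-time pads and non-perfect secret sharing, as in \cite{zy,sengupta,ravi}. Users cache linear combinations of keys, an idea also found in \cite{yan}.

\subsection{Caches at the End Users}\label{sec:secuser}
Fix an integer $\ell\ge1$. Use case (b) of Section \ref{sec:scheme}, with $\epsilon/3$ in place of $\epsilon$ and $\min(\delta,\epsilon)/(4\ell)$ in place of $\delta$. By \eqref{eq:Q0}, $\beta\triangleq\ell Q_0/Q\le\min(\delta,\epsilon)/4$.

\subsubsection{Cache Placement Phase}
Split each file into $Q-\ell Q_0$ field elements, and use them as the highest coefficients of $\phi_j$. Draw the $\ell Q_0$ lowest coefficients uniformly and independently. Any $Q$ evaluations still determine the file. Any set of at most $\ell Q_0$ evaluations is uniform and independent of it.

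For each slot and relay, the server draws an independent uniform key $\xi_\Gamma\in\F$. Besides its encoded symbols, user $U$ stores the vector
\begin{equation*}
\bm\kappa_U=\sum_{\Gamma\in\mc N(U)}\bm g_{U,\Gamma}\,\xi_\Gamma
\end{equation*}
for each slot in which it is active. By \eqref{eq:Qdef}, these vectors have $Q$ entries in total. The memory used is therefore at most
\begin{equation*}
\frac{Q+DQ_0}{Q-\ell Q_0}\le\frac{1+D\beta}{1-\beta}\le1+\delta D.
\end{equation*}

\subsubsection{Coded Delivery Phase}
The server sends $\tilde X_\Gamma=X_\Gamma+\xi_\Gamma$, and the relay forwards it to its active users. By \eqref{eq:decode},
\begin{equation}\label{eq:kappa}
\bm\kappa_U+\bm f_U=\sum_{\Gamma\in\mc N(U)}\bm g_{U,\Gamma}\,\big(\tilde X_\Gamma-J_{\Gamma,U}\big),
\end{equation}
so $U$ can decode. Both rates grow by the factor $1/(1-\beta)$, and $(1+\epsilon/3)/(1-\beta)\le1+\epsilon$.

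Now let $|\mc T|\le\ell$. By \eqref{eq:kappa}, $(\bm X,\bm Y,Z_{\mc T})$ is a function of the symbols $\tilde X_\Gamma$, the polynomials of the files requested in $\mc T$, and the encoded symbols cached in $\mc T$. The symbols $\tilde X_\Gamma$ of all slots are jointly uniform and independent of all the polynomials. The polynomials are mutually independent, and at most $\ell Q_0$ evaluations of each are cached in $\mc T$. This proves \eqref{eq:sec}.

\subsection{Caches at the Relays}\label{sec:secrelay}
Now use case (a) of Section \ref{sec:scheme}. For each slot and each active user $U$, the server draws an independent vector of masks $(\zeta_{\Gamma,U})_{\Gamma\in\mc N(U)}$ and stores $\zeta_{\Gamma,U}$ at $\Gamma$. This takes at most $\hat KR_2F\le\hat KF$ further bits per relay. We consider two distributions for the masks.

\subsubsection{Secure Caching without User Memory}
Draw the mask vector uniformly subject to $\sum_\Gamma\bm g_{U,\Gamma}\zeta_{\Gamma,U}=0$. The relay sends $Y_{\Gamma,U}=X_\Gamma-J_{\Gamma,U}+\zeta_{\Gamma,U}$. Given the library, the vector received by $U$ is uniform on the solutions of $\sum_\Gamma\bm g_{U,\Gamma}Y_{\Gamma,U}=\bm f_U$, independently over users and slots. Thus $U$ decodes, and the joint distribution of the signals received by any set of users depends only on the files they requested.

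\subsubsection{Secure Caching and Secure Delivery}
Draw the masks uniformly with no constraint, and draw keys $\xi_\Gamma$ as before. For each slot in which it is active, user $U$ stores $\bm\kappa_U=\sum_\Gamma\bm g_{U,\Gamma}(\xi_\Gamma+\zeta_{\Gamma,U})$. This is $F$ bits in total. The server sends $X_\Gamma+\xi_\Gamma$, and the relay sends $Y_{\Gamma,U}=X_\Gamma+\xi_\Gamma-J_{\Gamma,U}+\zeta_{\Gamma,U}$.

Every transmitted symbol has a fresh uniform summand, so $(\bm X,\bm Y)$ is independent of the library. Moreover, $\bm\kappa_U+\bm f_U=\sum_\Gamma\bm g_{U,\Gamma}Y_{\Gamma,U}$. Hence $U$ decodes, and $Z_U$ is a function of $\bm Y$ and $W_{d_U}$. This proves \eqref{eq:sec} for every $\mc T$.

\subsection{Secure Rates}
The three schemes together give the following result.

\begin{theorem}\label{thm:secure}
Let $\mc G$ be any network with $r\ge2$, and let $\epsilon\in(0,1]$, $\delta\in(0,\frac12]$ and an integer $\ell\ge1$ be given. In each case below, $\mc G$ has a lift on which, for every $D$, the rates
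\begin{equation*}
R_1=\frac{2(1+\epsilon)}{r-1},\qquad R_2=\frac{2(1+\epsilon)}{r}
\end{equation*}
are achievable with the stated memories and secrecy.
\begin{enumerate}
\item $M=1+\delta D$ and $N=0$. Condition \eqref{eq:sec} holds whenever $|\mc T|\le\ell$, and the relays may be untrusted.
\item $M=0$ and $N=\delta D+\hat K$, with trusted relays. The signals received by any set $\mc T$ of users are independent of $W_{-\mc T}$.
\item $M=1$ and $N=\delta D+\hat K$, with trusted relays. Condition \eqref{eq:sec} holds for every $\mc T$.
\end{enumerate}
\end{theorem}

\section{Lifted Networks with a Wireless Second Hop}\label{sec:wireless}
We now replace the unicast links by the partially connected Gaussian channel of \cite{roushdy}. Each relay $\Gamma$ has one antenna, with input $A_\Gamma$ and power constraint $P$. In each channel use, user $U$ observes
\begin{equation*}
\sum_{\Gamma\in\mc N(U)}g_{U,\Gamma}A_\Gamma+\omega_U,
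\end{equation*}
where $\omega_U$ is independent unit-variance complex Gaussian noise. The gains $g_{U,\Gamma}$ are nonzero, constant, and known to all nodes in the delivery phase. The first hop remains noiseless.

If the second hop takes $T$ channel uses, its \emph{normalized delivery time} is the limit of $T\log_2P/F$ as $F\to\infty$ and then $P\to\infty$. We measure $R_1$ in the same limit. A single user with no cache and no interference needs time one. With caches, every scheme needs time at least $1-M/D$. Indeed, some file has entropy at least $(1-M/D)F-o(F)$ given $Z_U$, and the user gains at most $\log_2P+O(1)$ bits per channel use.

\subsection{Cache Placement Phase}
Use case (b) of Section \ref{sec:scheme} with the profile $\sigma(z)=\min(z,1)$, for which $\bar\sigma=(r-1)/r$. The placement does not depend on the gains.

\subsection{Coded Delivery Phase}
Every active user has $\sigma_U=1$. We may therefore apply Lemma \ref{lem:tree} over $\mathbb C$, with the nonzero channel gains as the vectors $\bm g_{U,\Gamma}$. The resulting coefficients do not depend on $P$.

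Let $\mc X$ be the set of points of modulus at most $c_0\sqrt P$ in the square lattice with spacing $\log_2P$. Choose the constant $c_0>0$ so small that \eqref{eq:X}, evaluated on points of $\mc X$, always has modulus at most $\sqrt P/2$. Then $\log_2|\mc X|=(1-o(1))\log_2P$. Map every encoded symbol to a word of length $\tau$ over $\mc X$, using one fixed error-correcting code.

In each slot, the server evaluates \eqref{eq:X} on these words, coordinate by coordinate. It rounds each sample to the nearest Gaussian integer and describes it to the relay with $\log_2P+O(1)$ bits. The relay transmits the rounded samples, which meet the power constraint for large $P$.

An active user evaluates \eqref{eq:J} on the words of its cached symbols, and subtracts $\sum_\Gamma g_{U,\Gamma}J_{\Gamma,U}$ from its observation. By \eqref{eq:decode}, what remains is its own word, plus a rounding error of modulus at most $\sum_\Gamma|g_{U,\Gamma}|$ in each coordinate, plus noise. A nearest-point decision can be wrong only if
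\begin{equation*}
|\omega_U|\ge\tfrac12\log_2P-\sum_\Gamma|g_{U,\Gamma}|.
\end{equation*}
These events are independent across coordinates, and their probability tends to zero as $P\to\infty$. By the Gilbert--Varshamov bound, there are codes that correct a fraction of errors equal to twice this probability and carry $(1-o(1))\log_2P$ bits per coordinate. With such a code, the error probability tends to zero as $F\to\infty$.

\subsection{Delivery Time}
We have $\tau=(1+o(1))F/(Q\log_2P)$ and $T=|\mc Y|\tau$. Both the normalized delivery time and $R_1$ thus tend to $|\mc Y|/Q$, which is bounded in \eqref{eq:general}. This proves the next theorem.

\begin{theorem}\label{thm:wireless}
On the lift of Theorem \ref{thm:main}, let $M=\delta D$ and $N=0$. For every $D$ and all nonzero, constant and globally known channel gains, a second-hop normalized delivery time of $(1+\epsilon)r/(r-1)$ is achievable, together with $R_1=(1+\epsilon)r/(r-1)$.
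\end{theorem}

\begin{remark}
Every user thus gets nearly $(r-1)/r$ degrees of freedom, although there may be $\hat K/r$ users per transmit antenna. For comparison, on the combination network, the second-hop delivery times of the MDS-IA and soft-transfer schemes of \cite{roushdy} tend to at least $\hat K/r$ as $M/D\to0$.
\end{remark}

\section{Discussion}\label{sec:discuss}
\subsection{The Impact of Caching Relays and of the Topology}
In \eqref{eq:zy}, a relay cache of fraction $\delta$ saves a fraction $r\delta$ of the first-hop load. On a lift, the same cache lowers the load from $\hat K/r$ to about $2/(r-1)$. It does so by absorbing interference that was sent on behalf of distant users. As a result, no lower bound on $R_1$ that depends only on the degrees, the library size and the memories can exceed $2/(r-1)$ when $R_2$ is unconstrained. Any stronger converse must use the arrangement of the links.

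For $r=2$ and no caches, our result also applies to storage over graphs \cite{lisun}. There, each edge of a graph is assigned a file that must be recoverable from the contents of its two endpoints. For every degree, every $D$ and every $\epsilon>0$, Theorem \ref{thm:main} gives a regular graph of that degree on which \emph{every} assignment of $D$ files needs at most $2+\epsilon$ files of storage per vertex.

\subsection{The Threshold on the Second Hop}
The scheme of \cite{zy} attains the minimum second-hop rate $\frac1r(1-\frac MD)$. Some excess over this minimum is necessary for our result. Suppose that $R_2=(1-\theta)/(r-1)$ with $\theta>0$, that $D\ge\hat K$, and that $\hat KM+N\le\theta D/2$. Then \eqref{eq:lb2} gives $R_1\ge\theta\hat K/2$ on every topology. At $R_2=1/(r-1)$, on the other hand, Theorem \ref{thm:main} gives $R_1\le2(1+\epsilon)$. Thus, for large libraries and vanishing cache fractions, $1/(r-1)$ is exactly the smallest second-hop rate at which $R_1$ can be bounded independently of $\hat K$.

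\subsection{Network Size and Remaining Gaps}
Our results require the freedom to choose the topology, and they give no improved rate for a fixed combination network. Some growth in size is unavoidable. If every relay has $\hat K$ users, $D\ge K$ and $R_1\le\hat K/(2r)$, then \eqref{eq:lb3} gives $KM+hN\ge D/2$. With cache fractions at most $\delta$, the network must then have at least $1/(2\delta)$ nodes.

A polynomial dependence on $1/\delta$ is therefore the right form. Our exponent, however, grows like $\hat K^{r+1}$ for fixed $r$ and $\epsilon$, and we do not know whether a size polynomial in $\hat K$ is possible. We also do not know where the optimal small-cache first-hop rate lies between $1/(r-1)$ and $2/(r-1)$.

\section{Conclusion}\label{sec:con}
We have shown that, for any positive cache fraction, every two-hop network with $r\ge2$ relays per user has a lift on which link loads close to $2/(r-1)$ and $2/r$ are achievable, however many users share a relay. For large libraries, small caches and at least two users per relay, these loads are asymptotically within a factor of two of the best possible over all topologies. The same method accommodates secure delivery, secure caching and untrusted relays at the cost of memory for keys, and it extends to a wireless second hop with known gains. Closing the factor of two and finding smaller networks with the same behavior remain open.

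\begin{thebibliography}{99}
\bibitem{man} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.
\bibitem{ji1} M. Ji, M. F. Wong, A. M. Tulino, J. Llorca, G. Caire, M. Effros, and M. Langberg, ``On the fundamental limits of caching in combination networks,'' in \emph{Proc. IEEE SPAWC}, 2015.
\bibitem{ji2} M. Ji, A. M. Tulino, J. Llorca, and G. Caire, ``Caching in combination networks,'' in \emph{Proc. Asilomar Conf. Signals, Systems and Computers}, 2015.
\bibitem{tang} L. Tang and A. Ramamoorthy, ``Coded caching for networks with the resolvability property,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{zy} A. A. Zewail and A. Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 36, no. 6, 2018, arXiv:1712.04930.
\bibitem{wan1} K. Wan, D. Tuninetti, M. Ji, and P. Piantanida, ``Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement,'' arXiv:1701.06884.
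\bibitem{wan2} K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, ``Caching in combination networks: Novel multicast message generation and delivery by leveraging the network topology,'' arXiv:1710.06752.
\bibitem{wan3} K. Wan, D. Tuninetti, M. Ji, and P. Piantanida, ``A novel asymmetric coded placement in combination networks with end-user caches,'' arXiv:1802.10481.
\bibitem{wan4} K. Wan, D. Tuninetti, P. Piantanida, and M. Ji, ``On combination networks with cache-aided relays and users,'' arXiv:1803.06123.
\bibitem{bayat} M. Bayat, K. Wan, and G. Caire, ``Coded caching over multicast routing networks,'' arXiv:2008.08900.
\bibitem{sep} N. Naderializadeh, M. A. Maddah-Ali, and A. S. Avestimehr, ``On the optimality of separation between caching and delivery in general cache networks,'' arXiv:1701.05881.
\bibitem{roushdy} A. Roushdy, A. S. Motahari, M. Nafie, and D. G\"und\"uz, ``Cache-aided combination networks with interference,'' arXiv:1812.07372.
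\bibitem{xu} F. Xu, M. Tao, and T. Zheng, ``Cache-aided interference management in partially connected linear networks,'' arXiv:1708.09117.
\bibitem{multi} S. P. Shariatpanahi, S. A. Motahari, and B. H. Khalaj, ``Multi-server coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016.
\bibitem{nma} N. Naderializadeh, M. A. Maddah-Ali, and A. S. Avestimehr, ``Fundamental limits of cache-aided interference management,'' arXiv:1602.04207.
\bibitem{mkr} P. N. Muralidhar, D. Katyal, and B. S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' in \emph{Proc. IEEE ITW}, 2021.
\bibitem{margulis} G. A. Margulis, ``Explicit constructions of graphs without short cycles and low density codes,'' \emph{Combinatorica}, vol. 2, no. 1, pp. 71--78, 1982.
\bibitem{ags} G. Arzhantseva, E. Guentner, and J. \v{S}pakula, ``Coarse non-amenability and coarse embeddings,'' \emph{Geom. Funct. Anal.}, vol. 22, pp. 22--36, 2012.
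\bibitem{as} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016, ch. 5.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006, ch. 17.
\bibitem{sengupta} A. Sengupta, R. Tandon, and T. C. Clancy, ``Fundamental limits of caching with secure delivery,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 10, no. 2, pp. 355--370, 2015.
\bibitem{ravi} V. Ravindrakumar, P. Panda, N. Karamchandani, and V. M. Prabhakaran, ``Private coded caching,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 13, no. 3, pp. 685--694, 2018.
\bibitem{ma} K. Ma and S. Shao, ``Secure coded caching with colluding users,'' arXiv:1910.08268.
\bibitem{yan} Q. Yan and D. Tuninetti, ``Key superposition simultaneously achieves security and privacy in cache-aided linear function retrieval,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 16, 2021.
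\bibitem{lisun} Z. Li and H. Sun, ``On extremal rates of storage over graphs,'' arXiv:2210.06363.
\end{thebibliography}
\end{document}
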